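\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\wh}{\widehat}
\newcommand{\es}{\varepsilon_{\mathsf{sc}}}
\newcommand{\pd}{p_{\mathsf{data}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Coefficient Robustness of Diffusion Samplers\\ Under Low-Dimensional Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

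\begin{document}
\maketitle

\begin{abstract}
Cai, Jiao and Li showed that a $T$-step diffusion sampler adapts to the intrinsic dimension $k$ of the data if its coefficients distort the noise variance by a relative amount $\delta\lesssim\log^2T/T$. We determine what such a distortion costs. For every $\delta$, the total variation error is $O(k\log^2T/T+\delta k\log T)$ plus a score error term. For regular coefficient choices, the worst-case cost is $\delta\min\{k,\sqrt d\}$ up to a logarithm, where $d$ is the ambient dimension. The bounds match up to constants when $d\gtrsim k^2\log^2T$ and $\log T/T\lesssim\delta\lesssim1/\log T$. We then prove that $\widetilde O(k/\varepsilon)$ steps suffice for the denoised output even if the injected covariance is an anisotropic function of the past iterates, as in Improved DDPM. Finally, we show that score accuracy under the training distribution suffices when $d\delta^2\lesssim1/\log T$ and can fail when $d\delta^2\gtrsim\log T$.
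\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models \citep{ho} generate data through a chain of denoising steps, each of which evaluates a learned score. When the data have intrinsic dimension $k$ far below the ambient dimension $d$, the number of steps can be governed by $k$ alone \citep{liyan1,liyan2,huang,pota,liang}. Given score estimates $s_t$, the samplers in question take the form
\begin{equation}\label{eq:sampler}
Y_T\sim\cN(0,I_d),\qquad Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t(Y_t)+\sigma_tZ_t\big),
\end{equation}
with independent $Z_t\sim\cN(0,I_d)$.

Those guarantees require calibrated coefficients $(\eta_t,\sigma_t^2)$. \citet{cjl} observed that other coefficients make the iterates track an auxiliary process $\wh X_t$, whose noise variance is off by a factor $1+\delta_t$. Their main theorem states that
\begin{equation}\label{eq:cjl}
\max_t|\delta_t|\le \frac{c\log^2T}{T}\quad\Longrightarrow\quad \TV(\wh X_1,Y_1)\lesssim\frac{k\log^4T}{T}+\es\log^{3/2}T,
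\end{equation}
where the score error $\es$ is measured under $\wh X_t$. They asked whether the hypothesis can be relaxed, how the error depends on the coefficients, and whether score accuracy under the training distribution is enough. Moreover, their variances are deterministic scalars, whereas Improved DDPM \citep{nichol} computes a separate variance for each coordinate from the current iterate. We therefore ask:
\begin{center}
\textit{How much freedom in the coefficients does low-dimensional adaptation allow?}
\end{center}

\paragraph{Our contribution.} Write $\delta=\max_t|\delta_t|$.
\begin{itemize}
\item We remove the hypothesis of \eqref{eq:cjl} and prove the bound $k\log^2T/T+\delta k\log T+\es\sqrt{\log T}$ (Theorem~\ref{thm:main}). For all samplers listed by \citet{cjl}, the first two terms are $O(k\log^2T/T)$.
\item We prove a matching lower bound for the term in $\delta$ (Theorem~\ref{thm:sharp}). It holds for each regular coefficient choice separately. Up to logarithms, the distortion tolerated at accuracy $\varepsilon$ is $\varepsilon/\min\{k,\sqrt d\}$.
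\item We extend adaptation to matrix-valued noise covariances that depend on the trajectory, with no smoothness assumption on this dependence (Theorem~\ref{thm:learned}).
\item We determine, up to a logarithm, when score accuracy under the training distribution suffices (Theorem~\ref{thm:can}). For $\eta_t=\sigma_t^2=1-\alpha_t$, the threshold is $T\approx\sqrt d$.
\end{itemize}

\section{Preliminaries and problem setup}

\paragraph{Forward process.} Let $X_0\sim\pd$, $\oa_t=\prod_{i\le t}\alpha_i$ and $X_t=\sqrt{\oa_t}X_0+\sqrt{1-\oa_t}\,Z$, where $Z\sim\cN(0,I_d)$ is independent of $X_0$. The score of $X_t$ is $s_t^\star=\nabla\log p_{X_t}$. We use the schedule of \citet{cjl}:
\[
\oa_T=T^{-C_0},\qquad \oa_{t-1}=\oa_t+h\,\oa_t(1-\oa_t),\qquad h:=\frac{C_1\log T}{T}.
\]
Set $\tau_t=(1-\oa_t)/\oa_t$. For $C_1\ge4C_0$ and large $T$, direct calculation gives
\begin{equation}\label{eq:sched}
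h_t:=\frac{1-\alpha_t}{1-\oa_t}=1-\frac{\tau_{t-1}}{\tau_t}\in\Big[\frac h{1+h},h\Big]\quad(t\ge2),\qquad T^{-2C_1}\le\tau_1\le T^{-C_1/4}.
\end{equation}
The score error along a process $U=(U_t)$ is
\[
\es^2(U)=\frac1T\sum_{t=1}^T(1-\oa_t)\,\E|s_t(U_t)-s_t^\star(U_t)|^2,
\]
where $|\cdot|$ is the Euclidean norm. Because of the weights, it is at most the unweighted error used in \eqref{eq:cjl}.

\paragraph{Update coefficient choices.} The calibrated choice is $\eta_t=1-\alpha_t$ with variance
\[
\sigma_t^{\star2}=(1-\alpha_t)\frac{\alpha_t-\oa_t}{1-\oa_t}.
\]
The choices listed by \citet{cjl} all satisfy
\begin{equation}\label{eq:practical}
\eta_t=(1-\alpha_t)(1+O(h)),\qquad\sigma_t^2=(1-\alpha_t)(1+O(h)),\qquad t\ge2.
\end{equation}
They comprise both DDPM variances and any value between them, the drift $\eta_t=2(1-\sqrt{\alpha_t})$, and Analytic-DPM \citep{bao} with its mean squared score estimate bounded by $O(1/(1-\oa_t))$ per coordinate.

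\paragraph{Intrinsic low-dimensional structure.} As in \citet{liyan2} and \citet{cjl}, we assume that the support of $\pd$ lies in the centered ball of radius $R=T^{c_R}$. We also assume that it has an $\varepsilon_0$-net, $\varepsilon_0=T^{-c_\varepsilon}$, of cardinality at most $\exp(C_{\mathsf{cover}}k\log T)$. Here $k\ge1$ and $C_{\mathsf{cover}}\ge2$.

Throughout, $C_0\ge2c_R+4$, $C_1\ge4C_0$, $c_\varepsilon$ is large in terms of $c_R$ and $C_1$, and $T$ exceeds a constant. The constants $c,C$ and those hidden in $\lesssim$ depend only on the named constants in our assumptions, never on $d$, $k$ or $T$.

\section{Results}

Following \citet{cjl}, define the effective variances, their deviations and the auxiliary process by
\begin{gather*}
v_T=1,\qquad\alpha_tv_{t-1}=\Big(1-\frac{\eta_t}{1-\oa_t}\Big)^2v_t+\sigma_t^2,\\
\delta_t=\frac{v_t}{1-\oa_t}-1,\qquad\delta=\max_{1\le t\le T}|\delta_t|,\qquad\wh X_t=\sqrt{\oa_t}X_0+\sqrt{v_t}\,Z.
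\end{gather*}
We start from the actual variance of $Y_T$, so that the bound below is uniform in $d$. With their convention $v_T=1-\oa_T$, the same proof applies and adds the initialization error $O(\sqrt d\,T^{-C_0})$.

\begin{theorem}\label{thm:main}
Suppose that, for some constants $C_\eta,C_\sigma>0$,
\begin{equation}\label{eq:coef}
0\le\eta_t\le C_\eta(1-\alpha_t),\qquad\sigma_t^2\ge C_\sigma(1-\alpha_t),\qquad 2\le t\le T.
\end{equation}
Then the sampler \eqref{eq:sampler} satisfies
\[
\TV(\wh X_1,Y_1)\lesssim\frac{k\log^2T}{T}+\delta\,k\log T+\es(\wh X)\sqrt{\log T}.
\]
\end{theorem}

The main difficulty is that the denoiser is evaluated at the wrong noise level, and the laws of $X_t$ and $\wh X_t$ may be nearly singular. We write the resulting error as an integral over level sets of the information density. A bounded submartingale shows that each level costs $O(1)$ over the whole trajectory, and only a range of $O(k\log T)$ levels matters.

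\paragraph{Low-dimensional adaptation.} For the usual samplers, the distortion term is no larger than the discretization term.

\begin{corollary}\label{cor}
Under \eqref{eq:practical}, $\delta\lesssim\log T/T$. Hence $\TV(\wh X_1,Y_1)\lesssim k\log^2T/T+\es(\wh X)\sqrt{\log T}$.
\end{corollary}

\paragraph{The cost of variance distortion.} Call the coefficients \emph{regular} if both of the following hold:
\begin{itemize}
\item $|\delta_{t-1}-\delta_t|\le C_\delta h\delta$ for all $t$, where $C_\delta$ is a constant;
\item $|\delta_{t_*}|\ge\delta/2$ for some $t_*$ with $2\tau_1\le\tau_{t_*}\le R^2/T$.
\end{itemize}
Thus the distortion is Lipschitz in the log noise level, and it occurs at a scale where the data can have structure. For example, if $\eta_t=1-\alpha_t$ and $\sigma_t^2=(1+\lambda_t)\sigma_t^{\star2}$, then
\begin{equation}\label{eq:lambda}
\delta_{t-1}=(1-h_t)\delta_t+h_t\lambda_t,\qquad\delta_T=1/\tau_T.
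\end{equation}
Constant noise scaling $\lambda_t=\lambda$, with $h\le|\lambda|\le1/2$, gives $\delta_t=\lambda+(\delta_T-\lambda)\tau_t/\tau_T$. This choice is regular, with $\delta\asymp|\lambda|$.

\begin{theorem}\label{thm:sharp}
Suppose that the scores are exact and that the coefficients are regular and satisfy \eqref{eq:coef}.
\begin{enumerate}
\item[(i)] For every $\pd$ of intrinsic dimension $k$,
\[
\TV(\wh X_1,Y_1)\lesssim\frac{k\log^2T}{T}+\delta\min\{k,\sqrt d\}\log T.
\]
\item[(ii)] If $C\log T/T\le\delta\le c/\log T$ and $d\ge C\log^2T$, then some finitely supported $\pd$ of intrinsic dimension $k$ has
\[
\TV(\wh X_1,Y_1)\gtrsim\min\{1,\ \delta k\log T,\ \delta\sqrt d\}.
\]
\end{enumerate}
\end{theorem}

In the range of (ii), the worst-case error is therefore $\Theta(\min\{1,\delta k\log T\})$ as soon as $d\ge Ck^2\log^2T$. In particular, in these dimensions the worst-case error under the hypothesis of \eqref{eq:cjl} is $\Theta(\min\{1,k\log^3T/T\})$. (The exponent $3$ also appears in the last display of the proof of \eqref{eq:cjl}, with no lower bound.) The hypothesis can be relaxed by more than logarithms, at the rate $\widetilde O(k/T)$, only when $\sqrt d\ll k$.

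\paragraph{Learned covariances.} Next consider
\begin{equation}\label{eq:learned}
Y_T\sim\cN(0,I_d),\qquad Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+(1-\alpha_t)s_t(Y_t)+\sigma_t^\star A_t^{1/2}Z_t\big),\quad t=T,\dots,1,
\end{equation}
where the symmetric matrix $A_t$ is any measurable function of $(Y_T,\dots,Y_t)$. The accumulated noise is now non-Gaussian and may depend on the signal, so there is no effective variance. We instead compare the output $Y_0$ with the data itself. The last step is noiseless, since $\sigma_1^\star=0$.

\begin{theorem}\label{thm:learned}
Suppose that $\|A_t-I_d\|_{\mathrm{op}}\le\kappa\le1/2$ always. Let $Y^\star$ follow \eqref{eq:learned} with exact scores. Then $Y_0$ and $X_0\sim\pd$ can be coupled so that
\[
\bP\big(|Y_0-X_0|>T\sqrt{\tau_1}\big)\lesssim\frac{k\log^2T}{T}+\kappa\,k\log T+\es(Y^\star)\sqrt{\log T}.
\]
\end{theorem}

The radius $T\sqrt{\tau_1}$ is at most $T^{1-C_1/8}$. The same bound follows for $\TV(Y_0+\sigma Z,X_0+\sigma Z)$ whenever $\sigma\ge T^2\sqrt{\tau_1}$. A learned diagonal covariance with entries in $[\sigma_t^{\star2},1-\alpha_t]$ has $\kappa\le2h$. So with accurate scores Improved DDPM needs only $\widetilde O(k/\varepsilon)$ steps, whatever its variance network outputs in that range.

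\paragraph{Relating the auxiliary score error to the training error.} Score matching controls $\es(X)$ rather than $\es(\wh X)$.

\begin{theorem}\label{thm:can}
Assume \eqref{eq:coef}.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} holds with $\es(\wh X)$ replaced by $\exp\big(Cd\delta^2+C\delta\sqrt{d\log T}\big)\,\es(X)$.
\item[(ii)] Let $X_0=0$, $\eta_2=1-\alpha_2$, $|\delta_2|\le1/2$ and $d\delta_2^2\ge C\log T$. Then there are score estimates with $\es(X)\le e^{-cd\delta_2^2}$ and $\TV(\wh X_1,Y_1)\ge0.9$.
\end{enumerate}
\end{theorem}

For $\eta_t=\sigma_t^2=1-\alpha_t$, we have $\lambda_t=h_t/(1-h_t)$ in \eqref{eq:lambda}, so $\delta_2\asymp\delta\asymp h$. Training accuracy then suffices at constant cost if $T\ge\sqrt d\log^{3/2}T$. If $T\le c\sqrt{d\log T}$, it does not suffice even for a point mass.

\paragraph{Comparison with existing lower bounds.} The one-step lower bound of \citet{liang} detects a wrong noise variance. As \citet{cjl} point out, that error disappears when the target is $\wh X_t$. Theorem~\ref{thm:sharp}(ii) concerns the final output and the target $\wh X_1$. Its mechanism is different: on our example, the sampler changes the mode weights $p_i$ into weights approximately proportional to $p_i^{1/(1+\delta_{t_*})}$.

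\section{Other related works}

\paragraph{Convergence theory.} Our treatment of the discretization term follows earlier work. The one-step density comparison and the killed chain in Lemma~\ref{lem:compare} are due to \citet{liyan2}, and their use with effective variances is due to \citet{cjl}. Summing posterior covariances over noise levels goes back to \citet{benton}. \citet{ab} control total variation in this way through the minimum mean-square error and rate--distortion theory. We claim no novelty for the calibrated sampler. \citet{koike} also uses the initialization to avoid dependence on $d$. Algorithms outside the family \eqref{eq:sampler} can be faster, such as the rejection sampler of \citet{ccdr}.

\paragraph{Noise mismatch and temperature.} Noise scaling was tried as a temperature control by \citet{dn}, although tempering does not commute with diffusion in general \citep{gy}. \citet{blind} avoid noise-level mismatch by using blind denoisers. \citet{gj} study the regularity of the denoiser in the noise level, in terms of $d$. Random codebooks appear in the query lower bounds of \citet{xp}, and the abrupt collapse of the posterior on a large random sample was described by \citet{biroli}. Our hard instance uses both ideas.

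\section{Discussion}

We have identified the worst-case cost of variance distortion and extended low-dimensional adaptation to learned covariances. Several questions remain. First, our arguments need injected noise, so they do not improve the result of \citet{cjl} for $\sigma_t=0$. Second, the terms in $\delta$ in Theorem~\ref{thm:sharp} differ by up to a factor $\log T$ when $d<k^2\log^2T$, and we prove no lower bound for $\delta\ll h$. Third, Theorem~\ref{thm:learned} measures the score error along the exact-score sampler, and an analogue of Theorem~\ref{thm:can}(i) in that setting would be useful.

\appendix
\section{Analysis}

\subsection{Preliminaries}

\paragraph{Rescaling.} Put
\[
y_t=\frac{Y_t}{\sqrt{\oa_t}},\quad g_t=\frac{\eta_t}{1-\oa_t},\quad\varsigma_t^2=\frac{\sigma_t^2}{\oa_t},\quad w_t=(1+\delta_t)\tau_t,\quad D_t(y)=y+\frac{1-\oa_t}{\sqrt{\oa_t}}s_t(\sqrt{\oa_t}\,y).
\]
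Then $y_T\sim\cN(0,w_TI)$ and
\begin{equation}\label{eq:ve}
y_{t-1}=(1-g_t)y_t+g_tD_t(y_t)+\varsigma_tZ_t,\qquad w_{t-1}=(1-g_t)^2w_t+\varsigma_t^2 .
\end{equation}
Condition \eqref{eq:coef} reads $0\le g_t\le C_\eta h_t$ and $\varsigma_t^2\ge C_\sigma h_t\tau_t$. By Tweedie's formula, exact scores correspond to $D_t^\star(y)=\E[X_0\mid X_0+\sqrt{\tau_t}Z=y]$. Moreover,
\begin{equation}\label{eq:D}
|D_t(y)-D_t^\star(y)|^2=\tau_t(1-\oa_t)\,|(s_t-s_t^\star)(\sqrt{\oa_t}\,y)|^2 .
\end{equation}

\paragraph{The Gaussian channel.} Let $\mu$ be a law on the ball of radius $R$, and write $\mu_w=\mu*\cN(0,wI)$. Let $X\sim\mu$ and $z_u=uX+B_u$, with $B$ an independent Brownian motion. Then $y=z_u/u$ has law $\mu_{1/u}$. The posterior of $X$ given the path up to time $u$ is
\[
\pi(dx)=e^{\iota(x)}\mu(dx)\ \propto\ e^{\ip{z_u}{x}-u|x|^2/2}\mu(dx).
\]
Let $m$ and $\Sigma$ be its mean and covariance. Put $J=u\Sigma=\nabla_ym$ and $\mmse(u)=\E\tr\Sigma$. The function $\mmse$ is nonincreasing. The I-MMSE identity \citep{gsv} states that $\int_0^u\mmse=2I(X;z_u)=2\E\iota(X)$.

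Call $\mu$ \emph{$H$-admissible} if $H\ge\log T$ and $\E e^{\iota(X)}\le e^H$ for all $u\le4/\tau_1$. Since $\E e^{-\iota(X)}=1$, this implies
\begin{equation}\label{eq:tail}
\E\iota(X)\le H,\qquad\bP(\iota(X)\ge a)\le e^{H-a},\qquad\bP(\iota(X)\le-a)\le e^{-a}.
\end{equation}

The law $\mu=\pd$ is $H$-admissible with $H=1+C_{\mathsf{cover}}k\log T$. To see this, split its support into $N\le e^{H-1}$ cells $\mathcal B_j$ of diameter at most $2\varepsilon_0$, and let $\varphi$ be the density of $\cN(0,I/u)$. Keep only the cell of $x$ in the denominator below, and use convexity of $1/s$:
\[
\E e^{\iota(X)}=\iint\frac{\varphi(y-x)^2}{\mu_{1/u}(y)}\,dy\,\mu(dx)\le\sum_j\iiint\frac{\varphi(y-x)^2}{\varphi(y-x')}\,dy\,\mu(dx|\mathcal B_j)\,\mu(dx'|\mathcal B_j)\le Ne^{4u\varepsilon_0^2}\le e^H.
\]

\paragraph{Auxiliary sets.} In Lemmas~\ref{lem:J}--\ref{lem:compare}, $\mu$ is $H$-admissible and $(h+\delta)H\le c_0$ for a small constant $c_0$. Put $K=100H$ and $u_t=1/w_t$. Regard $\pi_t,\iota_t,m_t,J_t$, taken at $u=u_t$, as functions of $y\sim\mu_{w_t}$. For functions $f_t(y)$, define
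\[
\cE_t=\{y:\tr J_t\le K,\ \pi_t(\iota_t)\le K\},\qquad\|f_t\|_*^2=\sum_{t=2}^Thu_t\,\E\big[|f_t|^2\ind_{\cE_t}\big].
\]
For any set $A$, Cauchy--Schwarz and the definition of $h$ give
\begin{equation}\label{eq:crude}
u_t|\Cov_{\pi_t}(x,\ind_A)|^2\le K\pi_t(A)(1-\pi_t(A))\ \text{ on }\cE_t,\qquad\text{and}\qquad hTK\lesssim H^2.
\end{equation}

\begin{lemma}\label{lem:J}
We have $\mu_{w_t}(\cE_t^c)\lesssim T^{-5}$. Moreover, with $\Phi_t(y)=(1-g_t)y+g_tm_t(y)$,
\[
\sum_{t=2}^T\TV\big((\Phi_t)_\#\mu_{w_t},\ \mu_{(1-g_t)^2w_t}\big)\lesssim hH .
\]
This also holds with $\tau_t$ in place of $w_t$, assuming only $hH\le c_0$.
\end{lemma}

\begin{lemma}\label{lem:level}
Let $\nu$ be a finite measure with $\mu\ll\nu$, let $a\in\mathbb R$, and let $A_t=\{x:d\pi_t/d\nu>e^a\}$. Then $\|\Cov_{\pi_t}(x,\ind_{A_t})\|_*\le4$. The same holds if $A_t=A$ is a fixed set.
\end{lemma}

\begin{lemma}\label{lem:compare}
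Assume \eqref{eq:coef}. For any measurable maps $D_t$ and sets $\cG_t$, the chain \eqref{eq:ve} satisfies
\[
\TV(\mu_{w_1},y_1)\lesssim hH+\sum_{t=2}^T\mu_{w_t}(\cG_t^c)+\|(D_t-m_t)\ind_{\cG_t}\|_* .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\mu=\pd$ and $H\asymp k\log T$. We may assume $(h+\delta)H\le c_0$, since otherwise the claim is trivial. By \eqref{eq:D}, $\|D_t-D_t^\star\|_*\lesssim\es(\wh X)\sqrt{\log T}$. By Lemma~\ref{lem:compare} with $\cG_t=\mathbb R^d$, it remains to prove
\begin{equation}\label{eq:mismatch}
\|D_t^\star-m_t\|_*\lesssim\delta H .
\end{equation}

Since $1/\tau_t=(1+\delta_t)u_t$, the posterior at noise level $\tau_t$ is proportional to $e^{\delta_t\iota_t}\pi_t$. Let $C_t(a)=\Cov_{\pi_t}(x,\ind\{\iota_t>a\})$. The identity $e^{\delta_t\iota}-1=\int\delta_te^{\delta_ta}(\ind\{\iota>a\}-\ind\{0>a\})\,da$ gives
\begin{equation}\label{eq:layer}
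D_t^\star-m_t=\frac{\Cov_{\pi_t}(x,e^{\delta_t\iota_t})}{\pi_t(e^{\delta_t\iota_t})},\qquad\Cov_{\pi_t}(x,e^{\delta_t\iota_t})=\int_{\mathbb R}\delta_te^{\delta_ta}C_t(a)\,da .
\end{equation}
On $\cE_t$ we have $0\le\pi_t(\iota_t)\le K$. By Jensen's inequality, the denominator is then at least $e^{-\delta K}\ge1/2$.

Lemma~\ref{lem:level} with $\nu=\mu$ gives $\|C_t(a)\|_*\le4$. Also, \eqref{eq:tail} and \eqref{eq:crude} give $\|C_t(a)\|_*\lesssim He^{(H-|a|)/2}\lesssim e^{H-|a|/2}$. By Minkowski's inequality and $\delta H\le c_0$,
\[
\|D_t^\star-m_t\|_*\lesssim\delta\int_{\mathbb R}e^{\delta|a|}\min\{1,e^{H-|a|/2}\}\,da\lesssim\delta H .
\]
This proves \eqref{eq:mismatch}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Upper bound.} By Theorem~\ref{thm:main}, it suffices to prove the bound with $\sqrt d$. We may assume $hH\le c_0$. Write $(1-g_t)^2\tau_t+\varsigma_t^2=(1+\epsilon_t)\tau_{t-1}$. Then \eqref{eq:ve} and regularity give
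\begin{equation}\label{eq:defect}
\epsilon_t=\delta_{t-1}-\frac{(1-g_t)^2}{1-h_t}\delta_t=O(h\delta).
\end{equation}
Pinsker's inequality for Gaussians gives $\TV(\mu_w,\mu_{(1+\epsilon)w})\lesssim\sqrt d\,|\epsilon|$. So one step of the sampler maps $\mu_{\tau_t}$ to $\mu_{\tau_{t-1}}$ up to two errors: $O(\sqrt d\,h\delta)$, and the $t$-th summand of Lemma~\ref{lem:J} at the levels $\tau_t$. The two endpoints cost $O(T^{-2}+\sqrt d\,\delta)$. Markov kernels contract total variation, so the total error is $O(hH+\sqrt d\,\delta\log T)$.

\paragraph{Lower bound: the instance.} We construct laws $p$ and $q$ such that the sampler for $p$ nearly samples $q$. For a small constant $c_*$, let
\[
N=\big\lceil\exp\min\{k\log T,\ c_*/\delta,\ c_*\sqrt d\}\big\rceil,\qquad L=\log N,\qquad\theta=L^{-1/4},\qquad u_\pm=2(1\pm\theta)L .
\]
With suitable $c,C$ in the hypotheses, $L\ge\log T$, $hL\le\delta L\le2c_*$ and $L\le2c_*\sqrt d$. Below, $o(1)$ refers to $L\to\infty$.

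\begin{lemma}\label{lem:code}
There are distinct unit vectors $x_1,\dots,x_N\in\mathbb R^d$ with the following properties. Let $x_0=0$, and let the prior $q$ have weights $q_0=1/2$ and $q_i=1/(2N)$ for $i\ge1$. Write $\pi(i)$ for the posterior weights at time $u$.
\begin{enumerate}
\item[(a)] If $u\le u_-$, then $\E\sum_{i,j}\pi(i)\pi(j)|\ip{x_i}{x_j}|\le4/\sqrt d+e^{-\sqrt L/4}$.
\item[(b)] If $u\ge u_-$, then $\E\sum_i\pi(i)\ind\{\pi(i)\le e^{-3\theta L}\}\lesssim e^{-\sqrt L}$.
\item[(c)] If $u\ge u_+$, some test of $X=0$ against $X\ne0$ based on $z_u$ has both error probabilities at most $e^{-\sqrt L/32}$. In particular, $\E\pi(0)(1-\pi(0))\le e^{-\sqrt L/32}$.
\end{enumerate}
\end{lemma}

Scale these vectors to have squared length $2Lw_{t_*}$, which is at most $4LR^2/T\le R^2$. The quantities we estimate are invariant under $(x,u)\mapsto(x/r,r^2u)$. We therefore compute in units where $|x_i|=1$ and $u_{t_*}=2L$.

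Put $\delta_*=\delta_{t_*}$, and let $\pd=p$ have weights $p_i\propto q_i^{1+\delta_*}$. Its support has $N+1\le T^{2k}$ points. We have $p_0=N^{\delta_*}/(1+N^{\delta_*})$, so $|p_0-\frac12|=\frac12\tanh(|\delta_*|L/2)\ge\delta L/9$. Since $\tau_{t_*}\ge2\tau_1$, we have $u_1\ge u_+$. The laws $p$ and $q$ agree conditionally on $X\neq0$, so Lemma~\ref{lem:code}(c) gives
\begin{equation}\label{eq:pq}
\TV(p_{w_1},q_{w_1})\ge|p_0-\tfrac12|\big(1-2e^{-\sqrt L/32}\big)\ge\delta L/10 .
\end{equation}

\paragraph{Lower bound: the sampler tracks $q$.} Take $\mu=q$. It is $2L$-admissible because $\E e^{\iota(X)}\le N+1$. From now on $\pi_t$ and $m_t$ refer to $q$, while $D_t^\star$ is the exact denoiser of $p$. The weights defining $D_t^\star$ are proportional to $\pi_t(i)^{1+\delta_t}q_i^{\delta_*-\delta_t}$, and hence to $\pi_t(i)r_t(i)$, where
\[
r_t(i)=\pi_t(i)^{\delta_t}\big(1+\gamma_t\ind\{i=0\}\big),\qquad\gamma_t=N^{\delta_*-\delta_t}-1,\qquad|\gamma_t|\le2|\delta_*-\delta_t|L\le\tfrac12 .
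\]
Jensen's inequality gives $\pi_t(r_t)\ge\frac12(N+1)^{-\delta}\ge\frac14$. Therefore
\begin{equation}\label{eq:two}
|D_t^\star-m_t|\le4|\Cov_{\pi_t}(x,\pi_t^{\delta_t})|+4|\gamma_t|\,\pi_t(0)^{\delta_t}|\Cov_{\pi_t}(x,\ind_{\{0\}})| .
\end{equation}

Call a step \emph{early} if $u_t\le u_-$. For any set $A$,
\[
|\Cov_\pi(x,\ind_A)|^2\le\sum_{i,j}\pi(i)\pi(j)|\ip{x_i}{x_j}|.
\]
By \eqref{eq:sched}, $\sum_{\text{early}}hu_t\lesssim L$. So by Lemma~\ref{lem:code}(a), the early steps contribute $O(c_*)+o(1)$ to $\|\Cov_{\pi_t}(x,\ind_{A_t})\|_*^2$, whatever the sets $A_t$.

For the first term of \eqref{eq:two}, use the integral in \eqref{eq:layer} with $\log\pi_t(i)$ in place of $\iota_t$. Now $C_t(a)=\Cov_{\pi_t}(x,\ind\{\pi_t(i)>e^a\})$, which vanishes for $a\ge0$. There are three remaining ranges.
\begin{itemize}
\item If $-3\theta L\le a<0$, Lemma~\ref{lem:level} with counting measure gives $\|C_t(a)\|_*\le4$.
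\item If $-4L\le a<-3\theta L$, the steps that are not early contribute $O(L^2e^{-\sqrt L})$ to the squared norm, by \eqref{eq:crude} and Lemma~\ref{lem:code}(b). So $\|C_t(a)\|_*\lesssim\sqrt{c_*}+o(1)$.
\item If $a<-4L$, the weights at most $e^a$ sum to at most $(N+1)e^a$. So \eqref{eq:crude} gives $\|C_t(a)\|_*\lesssim Le^{(L+a)/2}$.
\end{itemize}
Integrating against $\delta e^{\delta|a|}$ shows that the first term has norm $\lesssim\delta L(\sqrt{c_*}+o(1))$.

Now divide the second term of \eqref{eq:two} by $\delta L$ and consider its squared norm. Points with $\pi_t(0)<e^{-L}$ contribute $O(L^2e^{-L/2})$ by \eqref{eq:crude}. Elsewhere $\pi_t(0)^{\delta_t}\le2$, and we split the steps as follows.
\begin{itemize}
\item Early steps contribute $O(c_*)+o(1)$.
\item Steps with $u_t\ge u_+$ contribute $o(1)$, by \eqref{eq:crude} and Lemma~\ref{lem:code}(c).
\item If $u_-<u_t<u_+$, then $h|t-t_*|\lesssim\theta+\delta\lesssim\theta$. Regularity gives $|\gamma_t|\lesssim\theta\delta L$. By Lemma~\ref{lem:level} for the fixed set $\{0\}$, these steps contribute $O(\theta^2)$.
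\end{itemize}

Lemma~\ref{lem:compare} now yields $\TV(q_{w_1},y_1)\lesssim hL+\delta L(\sqrt{c_*}+o(1))$, with an implied constant independent of $c_*$. Choose $c_*$ small, and then $\delta/h$ and $T$ large. This makes $\TV(q_{w_1},y_1)\le\delta L/20$. By \eqref{eq:pq}, $\TV(\wh X_1,Y_1)=\TV(p_{w_1},y_1)\ge\delta L/20$. \qed

\subsection{Proof of Theorem~\ref{thm:learned}}

Let $H=1+C_{\mathsf{cover}}k\log T$ and $K=100H$. We may assume $(h+\kappa)K\le c_1$ for a small constant $c_1$, so that $K\le T$. In this subsection, $u_t=1/\tau_t$ and $\Delta_t=u_{t-1}-u_t$. By \eqref{eq:sched},
\[
hu_t\le\Delta_t\le2hu_t,\qquad\Delta_{t-1}/\Delta_t\le(1-h)^{-2},\qquad u_TR^2\le2T^{-4}.
\]
In terms of $z_t=u_ty_t$, the sampler is
\begin{equation}\label{eq:z}
z_{t-1}=z_t+\Delta_tD_t(y_t)+\sqrt{\Delta_t}A_t^{1/2}Z_t\quad(t\ge2),\qquad Y_0=D_1(y_1),
\end{equation}
and $z_T$ is centered Gaussian with covariance at most $2u_TI$.

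In Steps 1--3, the scores are exact and the data law $p$ has $N\le e^H$ atoms $x_i$. Define
\[
\pi_t(i)\propto p_i\exp\big(\ip{z_t}{x_i}-u_t|x_i|^2/2\big),
\]
whose mean is $m_t=D_t^\star(y_t)$. All expectations are taken under the sampler. The aim is to show that $\pi_t$ is nearly a martingale.

\paragraph{Step 1: one update.} Condition on the past, and write $\pi=\pi_t$, $\pi'=\pi_{t-1}$ and $A=A_t$. Put $\zeta_i=\sqrt{\Delta_t}(x_i-m_t)$ and $G=A^{1/2}Z_t$. By \eqref{eq:z},
\[
\pi'_i=\frac{\pi_i\Lambda_i}{S},\qquad\Lambda_i=e^{\ip G{\zeta_i}-|\zeta_i|^2/2},\qquad S=\sum_i\pi_i\Lambda_i .
\]
Let $V=\sum_i\pi_i\zeta_i\zeta_i^\top$, $a=\tr V$, $b=\|V\|_{\mathrm F}^2$ and $\beta=\kappa a+b+e^{-K}$. Call step $t$ \emph{localized} if
\[
\sum_i\pi_i\exp(u_t|x_i-m_t|^2/32)\le e^K.
\]
Call $i$ \emph{far} if $u_t|x_i-m_t|^2>128K$, and \emph{near} otherwise. At a localized step, the far indices have total weight at most $e^{-K}$. More precisely,
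\begin{equation}\label{eq:loc}
|\zeta_i|^2\le\rho:=256hK\ \text{ for near }i,\qquad\sum_{i\text{ far}}\pi_ie^{10|\zeta_i|^2}\le e^{-K}.
\end{equation}

\begin{lemma}\label{lem:step}
At a localized step, with $\Ent$ denoting Shannon entropy,
\begin{enumerate}
\item[(a)] $\|\E\pi'-\pi\|_1\lesssim\beta$ and $\E S^{-1}\le1+C\beta$;
\item[(b)] $\E\tr\Cov_{\pi'}(\zeta)\le(1+C\kappa)a-b/2+Ce^{-K}$;
\item[(c)] $\E\,\Ent(\pi')\le\Ent(\pi)-a/8+CK(\kappa a+b)+Ce^{-K/8}$.
\end{enumerate}
\end{lemma}

\paragraph{Step 2: all steps are localized with high probability.} Steps with $u_t<2u_T$ are always localized. For any $i,j$, the Gaussian moment formula and $A\preceq\frac32I$ give
\[
\E(\Lambda_i\Lambda_j)^{1/4}\le e^{-(|\zeta_i|^2+|\zeta_j|^2)/32}\le e^{-\Delta_t|x_i-x_j|^2/64}.
\]
By H\"older's inequality and Lemma~\ref{lem:step}(a), a localized step therefore satisfies
\begin{equation}\label{eq:pair}
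\E(\pi'_i\pi'_j)^{1/8}\le(\pi_i\pi_j)^{1/8}\exp\big(C\beta-\Delta_t|x_i-x_j|^2/128\big),\qquad\beta\lesssim\kappa\rho+\rho^2+e^{-K}.
\end{equation}

Fix $t$ with $u_t\ge2u_T$. Iterate \eqref{eq:pair} from the smallest $t'$ with $u_{t'}\le u_t/2$. This takes $O(1/h)$ steps, so the terms $C\beta$ sum to $O(\kappa K+hK^2+e^{-K}/h)\le K/100$. Define
\[
W=\sum_{i,j}(\pi_t(i)\pi_t(j))^{1/8}e^{u_t|x_i-x_j|^2/256}.
\]
We obtain $\E[W;\ T,\dots,t+1\text{ localized}]\le N^2e^{K/100}$. By Jensen's inequality,
\[
W^8\ge\sum_{i,j}\pi_t(i)\pi_t(j)e^{u_t|x_i-x_j|^2/32}\ge\sum_i\pi_t(i)e^{u_t|x_i-m_t|^2/32}.
\]
So localization first fails at $t$ with probability at most $N^2e^{K/100-K/8}\le T^{-6}$. Hence all steps $T,\dots,1$ are localized with probability at least $1-T^{-5}$.

\paragraph{Step 3: summation.} Let $I_t$ indicate that steps $T,\dots,t$ are localized. Put $\mathsf A=\sum_{t\ge2}\E[a_tI_t]$ and $\mathsf B=\sum_{t\ge2}\E[b_tI_t]$. For $t\geq3$, $a_{t-1}=(\Delta_{t-1}/\Delta_t)\tr\Cov_{\pi'}(\zeta)$. Also $a_T\lesssim T^{-4}$. Summing parts (b) and (c) of Lemma~\ref{lem:step} gives
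\[
\mathsf B\lesssim(h+\kappa)\mathsf A+T^{-4},\qquad\mathsf A/8\le\log N+CK(\kappa\mathsf A+\mathsf B)+1 .
\]
Since $(h+\kappa)K\le c_1$, it follows that $\mathsf A\lesssim H$ and $\mathsf B\lesssim(h+\kappa)H$. Part (a) and Step 2 then give
\[
\|\E\pi_1-\E\pi_T\|_1\lesssim\kappa\mathsf A+\mathsf B+T^{-5}\lesssim(h+\kappa)H.
\]
For any probability measure $\nu$, the triangle inequality gives
\begin{equation}\label{eq:tilt}
\|e^f\nu/\nu(e^f)-\nu\|_1\le2\nu(|e^f-1|).
\end{equation}
Thus $\E\|\pi_T-p\|_1\lesssim\sqrt{u_T}R\lesssim T^{-2}$.

Given the trajectory, draw $\widetilde X\sim\pi_1$. Its law is within $O((h+\kappa)H)$ of $p$ in total variation. By localization, $|\widetilde X-m_1|^2\le128K\tau_1$ except with probability $2T^{-5}$.

\paragraph{Step 4: general data and estimated scores.} Let $\bar x$ be a nearest net point to $x$, and let $p$ be the law of $\bar X_0$. Run \eqref{eq:z} with the exact denoiser $m_t$ of $p$ and the given functions $A_t$. Then $z_t=n_t+n_t'$, where the drift part has $|n_t'|\le u_tR$ and the noise part has $\E e^{\ip{n_t}v}\le e^{u_t|v|^2}$ for all $v$. Define
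\[
f(x)=\ip{z_t}{x-\bar x}-\tfrac{u_t}2(|x|^2-|\bar x|^2),\qquad r_i=\int|e^{f(x)}-1|\,\pd(dx\mid\bar x=x_i).
\]
By \eqref{eq:tilt}, the exact denoiser of $\pd$ satisfies $|D_t^\star-m_t|\le\varepsilon_0+2R\max_ir_i$. Sub-Gaussianity and Minkowski's inequality give $\|r_i\|_{L^H}\lesssim\varepsilon_0(\sqrt{Hu_t}+u_tR)$. Taking the maximum over $i$ costs a factor $N^{1/H}\le e$. Since $u_t\le T^{2C_1}$ and $c_\varepsilon$ is large,
\begin{equation}\label{eq:net}
\E|D_t^\star(y_t)-m_t|^2\le\tau_1T^{-4},\qquad1\le t\le T.
\end{equation}

Changing the denoiser in \eqref{eq:z} by a vector $v$ costs at most $\Delta_t|v|^2$ in conditional KL divergence, because $A_t\succeq I/2$. Apply the chain rule and Pinsker's inequality twice. By \eqref{eq:net}, the trajectory $(y_T,\dots,y_1)$ for $p$ is within $T^{-2}$ in total variation of the exact-score trajectory for $\pd$. By \eqref{eq:D}, the latter is within $O(\es(Y^\star)\sqrt{\log T})$ of the trajectory with estimated scores.

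Couple these three trajectories maximally, and couple $\widetilde X$ maximally with $\bar X_0$. By Markov's inequality, on the respective trajectories, $|D_1-D_1^\star|\le T\sqrt{\tau_1}/2$ and $|D_1^\star-m_1|\le\sqrt{\tau_1}$, except with probability $2\es(Y^\star)/\sqrt T+T^{-4}$. Outside events of the claimed total probability,
\[
|Y_0-X_0|\le T\sqrt{\tau_1}/2+\sqrt{\tau_1}+\sqrt{128K\tau_1}+\varepsilon_0\le T\sqrt{\tau_1}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:can}}

(i) Take $\mu=\pd$ and assume again that $(h+\delta)H\le c_0$. For $1\le\lambda\le1/(2\delta)$, data processing and a Gaussian integral give
\[
\int\mu_{w_t}^{1+\lambda}\mu_{\tau_t}^{-\lambda}\le\big[(1+\delta_t)^{\lambda}(1-\lambda\delta_t)\big]^{-d/2}\le e^{d\lambda^2\delta^2}.
\]
Let $\log M=d\lambda\delta^2+3\lambda^{-1}\log T$ and $\cG_t=\{\mu_{w_t}\le M\mu_{\tau_t}\}$. Markov's inequality gives $\mu_{w_t}(\cG_t^c)\le T^{-3}$. By \eqref{eq:D},
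\[
\|(D_t-D_t^\star)\ind_{\cG_t}\|_*^2\lesssim M\es^2(X)\log T.
\]
Choose $\lambda$ as the point of $[1,1/(2\delta)]$ nearest to $\delta^{-1}\sqrt{\log T/d}$. Since $\delta\log T\le c_0$, we get $\log M\lesssim1+d\delta^2+\delta\sqrt{d\log T}$. Lemma~\ref{lem:compare} and \eqref{eq:mismatch} complete the proof.

(ii) With $X_0=0$ and exact scores, $Y_t\sim\cN(0,v_tI)$. Let
\[
\mathcal S=\Big\{x:\Big|\frac{|x|^2}{d(1-\oa_2)}-1\Big|\ge\frac{|\delta_2|}2\Big\}.
\]
By chi-square concentration, $\bP(X_2\in\mathcal S)$ and $\bP(Y_2\notin\mathcal S)$ are at most $2e^{-c'd\delta_2^2}$. Keep $s_t=s_t^\star$ for $t\ne2$. For a unit vector $v$, set $s_2=s_2^\star+10\sqrt{\alpha_2v_1}\,\eta_2^{-1}\ind_{\mathcal S}\,v$.

On $\{Y_2\in\mathcal S\}$, the output is shifted by $10\sqrt{v_1}\,v$, so $\TV(\wh X_1,Y_1)\ge0.9$. Finally, $\eta_2=h_2(1-\oa_2)$ gives $\es^2(X)\lesssim(Th^2)^{-1}e^{-c'd\delta_2^2}$. The prefactor is absorbed because $d\delta_2^2\ge C\log T$. \qed

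\section{Proof of lemmas and corollaries}

\subsection{Proof of Lemma~\ref{lem:J}}

\paragraph{Typical sets.} Let $X'$ be a posterior sample, conditionally independent of $X$. If $\iota(X)$ and $\iota(x')$ are at most $a$, then $e^{\iota(x')}\le e^ae^{(\iota(x')-\iota(X))/2}$. For fixed $x'$,
\[
\E\big[e^{(\iota(x')-\iota(X))/2}\mid X\big]=e^{-u|X-x'|^2/8}.
\]
Taking $a=H/2+r/16$ and using \eqref{eq:tail}, we get
\[
\bP(u|X-X'|^2>r)\le2e^{H-a}+e^{a-r/8}=3e^{H/2-r/16}.
\]
Since $\tr J=\frac u2\E[|X-X'|^2\mid z_u]$, Jensen's inequality gives $\E e^{\tr J/16}\le\E e^{u|X-X'|^2/32}\le4e^{H/2}$. Likewise $\E e^{\pi(\iota)}\le e^H$. Markov's inequality yields $\mu_{w_t}(\cE_t^c)\lesssim e^{-5H}\le T^{-5}$.

\paragraph{Monotone subsequences.} The sequence $u_t$ need not be monotone. Split $\{2,\dots,T\}$ into residue classes modulo $n=\lfloor1/(2Kh)\rfloor$. By \eqref{eq:sched}, $\log(u_{t-n}/u_t)=(\frac12+O(c_0))/K$. Within a class, list the values in increasing order as $U_1,U_2,\dots$, and append one more with ratio $1+1/K$. All values are at most $4/\tau_1$, and
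\begin{equation}\label{eq:class}
\frac{U_j}{4K}\le\Delta_j:=U_{j+1}-U_j\le\frac{U_j}K .
\end{equation}
Index posterior quantities by $j$ within a class. On $\cE_j$ we have $\Delta_j\Sigma_j\preceq I$. Given the past, the increment $z_{U_{j+1}}-z_{U_j}$ has covariance $\Delta_j(I+\Delta_j\Sigma_j)$.

\paragraph{Covariance sums.} With $U_0=0$, the I-MMSE identity gives $\sum_j(U_j-U_{j-1})\mmse(U_j)\le2H$. By \eqref{eq:class}, $\sum_j\E\tr J_j\le10KH$. Estimating $X$ linearly from the increment gives
\[
\mmse(U_j)-\mmse(U_{j+1})\ge\Delta_j\E\tr\big[\Sigma_j^2(I+\Delta_j\Sigma_j)^{-1}\big]\ge\frac{\E[\|J_j\|_{\mathrm F}^2\ind_{\cE_j}]}{8KU_j}.
\]
Summation by parts gives $\sum_j\E[\|J_j\|_{\mathrm F}^2\ind_{\cE_j}]\le16KH$. Adding up the $n$ classes,
\begin{equation}\label{eq:sumJ}
\sum_{t=2}^T\E\big[(\tr J_t+\|J_t\|_{\mathrm F}^2)\ind_{\cE_t}\big]\le13H/h .
\end{equation}

\paragraph{One step.} Drop the index $t$ and let $\gamma=g/(1-g)\lesssim h$. The Jacobian $\nabla\Phi=(1-g)(I+\gamma J)$ is positive definite, so $\Phi$ is injective. With $\xi=x-m$,
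\[
Q(y):=\frac{\mu_{(1-g)^2w}(\Phi(y))\det\nabla\Phi(y)}{\mu_w(y)}=\det(I+\gamma J)\int\exp\Big(\frac{|y-m-\xi|^2-|y-m-(1+\gamma)\xi|^2}{2w}\Big)\pi(dx).
\]
The exponent has posterior mean $-(\gamma+\gamma^2/2)\tr J$. Jensen's inequality and $\log(1+s)\ge s-s^2/2$ give $\log Q\ge-\frac{\gamma^2}2(\tr J+\|J\|_{\mathrm F}^2)$. By a change of variables, the $t$-th summand in the lemma equals
\[
\E(1-Q)_+\le\mu_w(\cE^c)+\tfrac{\gamma^2}2\E\big[(\tr J+\|J\|_{\mathrm F}^2)\ind_{\cE}\big].
\]
Sum over $t$ using \eqref{eq:sumJ}. The recursion for $w_t$ was not used, so the proof also applies to $\tau_t$. \qed

\subsection{Proof of Lemma~\ref{lem:level}}

Fix a class as in \eqref{eq:class}. Define
\[
F_j=\sup_A\{\pi_j(A)-e^a\nu(A)\}\in[0,1],\qquad M_j=\pi_{j+1}(A_j)-\pi_j(A_j).
\]
The supremum is attained at $A_j$. Hence $F_{j+1}\ge F_j+M_j\ge-1$. Given the past, $M_j$ has mean zero, so
\[
\E(1+F_{j+1})^2\ge\E(1+F_j)^2+\E M_j^2.
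\]
Telescoping gives $\sum_j\E M_j^2\le3$. For a fixed set $A$ the same bound holds, because $\pi_j(A)$ is a martingale in $[0,1]$.

Let $C_j=\Cov_{\pi_j}(x,\ind_{A_j})$. By the tower property, the conditional covariance of $M_j$ with $z_{U_{j+1}}-z_{U_j}$ is $\Delta_jC_j$. Projecting $M_j$ linearly onto this increment gives
\[
\E M_j^2\ge\Delta_j\E\big[C_j^\top(I+\Delta_j\Sigma_j)^{-1}C_j\big]\ge\frac{U_j}{8K}\E\big[|C_j|^2\ind_{\cE_j}\big].
\]
Summing over $j$ and over the classes bounds the squared norm by $24Khn\le12$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Write $P_t=\mu_{w_t}$. Starting the sampler from $P_T$ costs at most $R/\sqrt{w_T}\le T^{-2}$. Consider the reference chain $\bar y_{t-1}=\Phi_t(\bar y_t)+\varsigma_tZ_t$ with $\bar y_T\sim P_T$. Let $P'_{t-1}$ be the image of $P_t$ under one reference step, and let $P_T'=P_T$. By Lemma~\ref{lem:J} and \eqref{eq:ve},
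\[
\TV(\bar y_1,P_1)\le\sum_t\TV(P_t',P_t)\lesssim hH.
\]

At each time $t\ge2$, mark the chain as dead with probability $1-\min\{1,dP_t/dP_t'\}\ind_{\cE_t\cap\cG_t}$, evaluated at its current position. A dead chain stays dead but keeps moving. By induction, the law of the living part after marking is dominated by $\ind_{\cE_t\cap\cG_t}P_t$. The probability of ever dying is therefore at most
\[
\omega:=\sum_{t\ge2}\big(\TV(P_t',P_t)+P_t(\cE_t^c)+P_t(\cG_t^c)\big).
\]

Define a hybrid chain with the same marking rule, which uses $D_t$ while alive and $m_t$ once dead. By the chain rule, the KL divergence of the marked reference path from the marked hybrid path is at most
\[
\Omega:=\sum_{t\ge2}\frac{g_t^2}{2\varsigma_t^2}\E_{P_t}\big[|D_t-m_t|^2\ind_{\cE_t\cap\cG_t}\big]\lesssim\|(D_t-m_t)\ind_{\cG_t}\|_*^2 .
\]
By Pinsker's inequality, the two path laws are within $\sqrt\Omega$ in total variation. So the hybrid dies with probability at most $\omega+\sqrt\Omega$. Until then it coincides with the sampler. Hence $\TV(y_1,\bar y_1)\le T^{-2}+\omega+2\sqrt\Omega$, which proves the lemma. \qed

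\subsection{Proof of Lemma~\ref{lem:code}}

Draw the $x_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and put $\rho_{ij}=|\ip{x_i}{x_j}|$. For $i\ne j$, we have $\E\rho_{ij}^2=1/d$ and $\E e^{4L\rho_{ij}}\le2e^{8L^2/d}\le3$. A repetition has probability at most $N^22^{-d}<1/2$. By Cauchy--Schwarz and Markov's inequality, we can fix distinct vectors with
\begin{equation}\label{eq:code}
\frac1{N^2}\sum_{1\le i\ne j\le N}(1+\sqrt d\,\rho_{ij})e^{2L\rho_{ij}}\le8 .
\end{equation}
Let $\Lambda_j=e^{\ip{z_u}{x_j}-u|x_j|^2/2}$, and write $\E_x$ for expectation when the signal is $x$. Then $\E_x\Lambda_j=e^{u\ip x{x_j}}$.

(a) The expectation equals $\sum_{i,j\ge1}q_i\rho_{ij}\E_{x_i}\pi(j)$, and $\pi(j)\le q_j\Lambda_j/q_0=\Lambda_j/N$. By \eqref{eq:code}, the terms with $i\ne j$ sum to at most $4/\sqrt d$. For the diagonal terms,
\[
\E_{x_i}\pi(i)\le\E_{x_i}(\Lambda_i/N)^{\theta/2}=\exp\Big(\frac\theta2\Big[\Big(1+\frac\theta2\Big)\frac u2-L\Big]\Big)\le e^{-\theta^2L/4}.
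\]

(b) We use a fractional moment, as in \citet{gal}. The quantity $\Psi=\E\sum_i\pi(i)^{1-\theta}$ is nonincreasing in $u$, by concavity and the martingale property. So take $u=u_-$. Since $(1+s)^\theta\le1+s^\theta$,
\[
\Psi=\sum_iq_i\E_{x_i}\pi(i)^{-\theta}\le1+\sum_iq_i\E_{x_i}\Big[(q_i\Lambda_i)^{-\theta}\Big(\sum_{j\ne i}q_j\Lambda_j\Big)^\theta\Big].
\]
The term $i=0$ is at most $1$ by Jensen's inequality. For $i\ge1$, a Gaussian shift gives
\[
\E_{x_i}[\Lambda_i^{-\theta}F(z_u)]=e^{-\theta(1-\theta)u/2}\,\E_{(1-\theta)x_i}F(z_u).
\]
Apply Jensen's inequality to this expectation and to the average over $i$, and use \eqref{eq:code}. This gives $\Psi\lesssim1+N^\theta e^{-\theta(1-\theta)^2L}\lesssim e^{2\theta^2L}$. The expectation in (b) is at most $e^{-3\theta^2L}\Psi\lesssim e^{-\sqrt L}$.

(c) We may add independent noise, so take $u=u_+$. Declare $X\ne0$ if $\max_{i\ge1}\Lambda_i\ge e^{(1+\theta/2)L}$. Under $X=0$, this has probability at most $e^{-\theta L/2}$. Under $X=x_i$, we have $\log\Lambda_i\sim\cN(u/2,u)$, so the test fails with probability at most $e^{-\theta^2L/32}$. Finally, $\E\pi(0)(1-\pi(0))$ is the least mean-square error for estimating $\ind\{X=0\}$, so it is at most the error of the test. \qed

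\subsection{Proof of Lemma~\ref{lem:step}}

Both $\rho$ and $\kappa$ are small, and $\sum_i\pi_i\zeta_i=0$. By \eqref{eq:loc}, $a\le\rho+e^{-K}$. Jensen's inequality gives $S\ge e^{-a/2}\ge1/2$. Put $f_i=\zeta_i^\top(A-I)\zeta_i/2$ and $f_{ij}=\zeta_i^\top A\zeta_j$. Then
\[
\E\Lambda_i=e^{f_i},\qquad\E\Lambda_i\Lambda_j=e^{f_i+f_j+f_{ij}},\qquad\E[\Lambda_iG]=e^{f_i}A\zeta_i .
\]
In the Gaussian moment sums below, terms containing a far index contribute $O(e^{-K})$. This follows from \eqref{eq:loc} and $\pi_i'\le2\pi_i\Lambda_i$.

(a) For near $i,j$, we have $|e^{f_i+f_j+f_{ij}}-1-f_{ij}|\lesssim|f_i|+|f_j|+f_{ij}^2$. Also,
\[
\sum_j\pi_jf_{ij}=0,\qquad\sum_i\pi_i|f_i|\le\kappa a,\qquad\sum_{i,j}\pi_i\pi_jf_{ij}^2=\tr(VAVA)\lesssim b.
\]
Hence $\sum_i\pi_i\big(|\E\Lambda_i-1|+|\E[\Lambda_iS]-1|\big)\lesssim\beta$. In particular, $|\E S-1|+\E(S-1)^2\lesssim\beta$. Both claims follow from the identities
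\[
\pi_i'=\pi_i\Lambda_i(2-S)+\pi_i'(S-1)^2,\qquad S^{-1}=2-S+(S-1)^2/S .
\]

(b) The mean minimizes the squared error, so
\[
\tr\Cov_{\pi'}(\zeta)\le\sum_i\pi_i'|\zeta_i|^2-2\sum_i\pi_i'\ip{\zeta_i}{VG}+|VG|^2 .
\]
By (a), the first term has expectation at most $a+C\rho\beta+Ce^{-K}$. The last has expectation at most $(1+\kappa)b$. In the middle term, write $\pi_i'=\pi_i\Lambda_i+\pi_i'(1-S)$ for near $i$. The first part has expectation
\[
\sum_{i\text{ near}}\pi_ie^{f_i}\zeta_i^\top VA\zeta_i=\tr(VAV)+O(\kappa a+e^{-K}),
\]
and $\tr(VAV)\ge(1-\kappa)b$. The second part has absolute expectation at most $\sqrt\rho\,\E[|1-S||VG|]\lesssim\sqrt{\rho\beta b}\le\sqrt\rho\,\beta$. The total is at most $a-(1-3\kappa)b+C(\sqrt\rho\,\beta+\kappa a+e^{-K})$, which proves (b).

(c) We start from
\[
\Ent(\pi')-\Ent(\pi)=-\KL(\pi'\|\pi)+\sum_i(\pi_i'-\pi_i)\log(1/\pi_i).
\]
By (a), indices with $\pi_i\ge e^{-K}$ contribute $O(K\beta)$ to the expected sum. For the others, use $\E\pi_i'\le\E\sqrt{2\pi_i\Lambda_i}\le\sqrt{2\pi_i}$. They contribute at most $CNe^{-K/4}\lesssim e^{-K/8}$.

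Let $B=\sum_i\pi_i\sqrt{\Lambda_i}$. The Hellinger lower bound on KL divergence gives
\[
\KL(\pi'\|\pi)\ge2-2B/\sqrt S\ge2-S^{-1}-B^2.
\]
Since $\sum_{i,j}\pi_i\pi_j|\zeta_i-\zeta_j|^2=2a$,
\[
\E B^2\le\sum_{i,j}\pi_i\pi_j\exp\Big(-\frac{|\zeta_i-\zeta_j|^2}8+\frac\kappa4\big(|\zeta_i|^2+|\zeta_j|^2\big)\Big)\le1-\frac a8+C\beta .
\]
Together with (a), this gives $\E\,\KL(\pi'\|\pi)\ge a/8-C\beta$, and (c) follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

Under \eqref{eq:practical}, condition \eqref{eq:coef} holds, $g_t=h_t+O(h^2)$ and $\varsigma_t^2/\tau_t=h_t+O(h^2)$. Thus $(1-g_t)^2\tau_t+\varsigma_t^2=(1+O(h^2))\tau_{t-1}$ and $(1-g_t)^2/(1-h_t)\le1-h/3$. The first equality in \eqref{eq:defect}, which holds for all coefficients, gives $|\delta_{t-1}|\le(1-h/3)|\delta_t|+O(h^2)$. Since $\delta_T=1/\tau_T\le h$, induction gives $\delta\lesssim h$. Theorem~\ref{thm:main} completes the proof. \qed

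\end{document}
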